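# The Limits of Bellman Error Basis Functions in Stronger Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the weighted $L_2$ guarantee for exact Bellman error basis functions extends to stronger norms. For policy evaluation with bounded rewards, stationary weighting, and the reward as the first basis function, we find the exact worst-case exponential rate of the weighted $L_p$ error for every $2\le p\le\infty$. For discounts $\gamma>1/3$, this rate exceeds 1 beyond a critical exponent, which is about $2+2.23(1-\gamma)$ as $\gamma\to1$. The same rate holds for every choice of weights whose $L_2$ error is within a constant factor of the best in the span.

## 1. Introduction

Automatic feature generation for value-function approximation is most useful when it comes with a guarantee of progress. Parr et al. (2007) gave such a guarantee for Bellman Error Basis Functions (BEBFs), where each new feature is the Bellman error of the current linear fixed point. They showed that the error bound shrinks at least as quickly as that of value iteration.

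Their bound uses the $L_2$ norm weighted by the stationary distribution. They noted that the lack of a maximum norm analysis might be a disadvantage for policy improvement. Later work identified BEBFs with Krylov bases (Petrik, 2007; Parr et al., 2008) and gave rates for approximate versions (Fard et al., 2013; Geramifard et al., 2013; Xia & Wainwright, 2022), again in norms of $L_2$ type. Value iteration, however, converges at rate $\gamma$ in every stationary-weighted $L_p$ norm. In this paper, we ask how much of that stronger property BEBFs retain.

We consider exact BEBFs for a fixed policy, with a bounded reward as the first basis function. Our main contribution is a formula for their worst-case rate $r_p(\gamma)$ in $L_p$, for $2\le p\le\infty$. It increases from $r_2=\gamma$ to $r_\infty=2\gamma/(1-\gamma)$. One countable Markov chain attains this rate, along a subsequence of iterations, for every $p$ and $\gamma$. The lower bound covers the linear fixed point, Bellman residual minimization, and even the orthogonal projection of the true value function.

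On a finite chain, BEBFs eventually represent the value function exactly, so the question becomes how many are needed. For $\gamma>1/3$, we show that the maximum norm error of the fixed point can grow exponentially through the first $n-2$ iterations on a reversible $n$-state chain. When all stationary probabilities are at least $1/N$, the worst-case number of BEBFs needed for a fixed maximum norm accuracy is

$$(1+o(1))\,\frac{\log N}{\log\frac{3-\gamma}{3\gamma-1}}.$$

The corresponding number for value iteration does not depend on $N$.

## 2. Formal Framework and Notation

We consider a finite or countable Markov chain with transition matrix $P$, a strictly positive stationary distribution $\rho$, and a discount $0<\gamma<1$. Periodic and reducible chains are allowed. We write

$$\|V\|_p=\Big(\sum_s\rho[s]\,|V[s]|^p\Big)^{1/p},\qquad \|V\|_\infty=\sup_s|V[s]|.$$

Orthogonality refers to the $\rho$-weighted inner product. Throughout, the reward satisfies $\|R\|_\infty\le1$.

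The Bellman operator $TV=R+\gamma PV$ has fixed point $V^*$. Since $P$ is nonexpansive in each of these norms,

$$(1-\gamma)\|V^*-V\|_p\le\|TV-V\|_p\le(1+\gamma)\|V^*-V\|_p.\tag{1}$$

The BEBF procedure starts from $\hat V_0=0$ and adds $b_k=T\hat V_k-\hat V_k$ to the basis at each iteration. Let $K_k$ be the span of $b_0,\dots,b_{k-1}$, and let $\Pi_k$ be the orthogonal projection onto it. The *linear fixed point* $\hat V_k$ is the unique element of $K_k$ whose Bellman error is orthogonal to $K_k$. Induction gives

$$K_k=\operatorname{span}(R,PR,\dots,P^{k-1}R)$$

(Parr et al., 2008). The Bellman errors of elements of $K_k$ are therefore exactly the vectors $f(P)R$, where $f$ is a real polynomial of degree at most $k$ with $f(1/\gamma)=1$. We call these *residual polynomials of order $k$*.

For $C\ge1$, we call $V\in K_k$ *$C$-near-best* if

$$\|V^*-V\|_2\le C\,\|V^*-\Pi_kV^*\|_2.$$

Put $h=(1+\gamma)/(1-\gamma)$. The projection $\Pi_kV^*$ qualifies with $C=1$, and the fixed point with $C=(1-\gamma^2)^{-1/2}$ (Van Roy, 1998). By (1), the Bellman residual minimizer qualifies with $C=h$. Also by (1), a $C$-near-best $V$ satisfies

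$$\|TV-V\|_2\le Ch\,\|f(P)R\|_2\tag{2}$$

for every residual polynomial $f$ of order $k$.

For $2\le p\le\infty$, write $\delta=1-2/p$. With $\beta=(1-\gamma)/(2\sqrt\gamma)$, define

$$G(t)=\tfrac12\log\tfrac1\gamma+\operatorname{arsinh}(\beta\cosh t),\qquad r_p(\gamma)=\sup_{t\ge0}e^{\delta t-G(t)}.\tag{3}$$

We have $G(0)=\log(1/\gamma)$, and $G'(t)=\sinh t/\sqrt{h^2+\sinh^2t}$ increases from 0 to 1. For $\delta<1$, the supremum is thus attained at

$$t_\delta=\operatorname{arsinh}\frac{\delta h}{\sqrt{1-\delta^2}}.$$

It follows that $r_p$ increases continuously and strictly from $r_2=\gamma$ to $r_\infty=2\gamma/(1-\gamma)$. For $\gamma>1/3$, the *critical exponent* $p^*\in(2,\infty)$ is the unique solution of $r_{p^*}=1$.

We will also use the identity

$$\log r_p=\log\gamma+\int_0^h\frac{\sqrt{1-\delta^2+\delta^2x^2}-1}{x^2-1}\,dx\qquad(\delta<1).\tag{4}$$

It holds because the two sides agree at $\delta=0$ and both have derivative $t_\delta$ with respect to $\delta$.

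## 3. Basis Expansion in Stronger Norms

A maximum norm analysis of BEBFs raises three questions:

- Does the fixed point converge in maximum norm at a rate independent of the chain?
- If it does not, which intermediate norms have such a rate?
- Can different weights do better while remaining near-best in $L_2$?

The next three subsections address these questions.

### 3.1. The Maximum Norm

Let $\mu$ be normalized arc length on the unit circle, and let $M(f)=\max_{|z|=1}|f(z)|$. Our first lemma is a version for contractions of the Bernstein–Szegő identity for orthogonal polynomials (see Simon, 2005).

**Lemma 3.1** *Suppose $k\ge1$ and $b_k\ne0$, and let $f_k$ be the residual polynomial of $\hat V_k$. Then*

$$f_k(z)=\prod_{j=1}^k\frac{z-z_j}{1/\gamma-z_j}\qquad\text{with all }|z_j|<1.$$

*Moreover, every real polynomial $f$ of degree at most $k$ satisfies*

$$\|b_k\|_2^2\int|f/f_k|^2\,d\mu\le\|f(P)R\|_2^2.\tag{5}$$

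**Proof:** The degree of $f_k$ is $k$, since otherwise $b_k$ would lie in $K_k$ and be orthogonal to it. Use repeated division to write

$$f=c_0f_k+u_0,\qquad zu_i=c_{i+1}f_k+u_{i+1},\qquad \deg u_i<k.$$

Each $u_i(P)R$ is orthogonal to $b_k$, and $P$ is nonexpansive. Hence

$$\begin{aligned}\|f(P)R\|_2^2&=c_0^2\|b_k\|_2^2+\|u_0(P)R\|_2^2,\\ \|u_i(P)R\|_2^2&\ge c_{i+1}^2\|b_k\|_2^2+\|u_{i+1}(P)R\|_2^2.\end{aligned}$$

Summing gives $\|b_k\|_2^2\sum_ic_i^2\le\|f(P)R\|_2^2$.

The series $\sum_ic_iz^{-i}$ is the expansion of $f/f_k$ at infinity. Taking $f=1$ shows that $1/f_k$ is analytic for $|z|>1$, with uniformly bounded mean square on the circles of radius greater than 1. It therefore has no pole in $|z|\ge1$. Parseval's identity now gives (5). ∎

The lemma yields a maximum norm bound, and a chain of states on a line shows that the bound cannot be improved.

**Theorem 3.2** *Every chain satisfies $\|b_k\|_\infty\le\left(\frac{2\gamma}{1-\gamma}\right)^k$. Conversely, for every $\gamma$, $n\ge3$ and $\eta>0$, there is an irreducible, aperiodic, reversible $n$-state chain with*

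$$\|b_k\|_\infty\ge(1-\eta)\left(\frac{2\gamma}{1-\gamma}\right)^k\qquad\text{for all }1\le k\le n-2.$$

**Proof:** Each factor $(P-z_jI)/(1/\gamma-z_j)$ has maximum norm at most $2/(1/\gamma-1)$, which proves the upper bound.

For the example, let $d=n-2$, let $L$ be the Laplacian of the path on $1,\dots,d$, and let $0<\epsilon\le1/4$. Define symmetric edge weights by

$$c_{ij}=(I-\epsilon L)_{ij}\quad(i,j\le d),\qquad c_{d,d+1}=\xi^2,\qquad c_{n-1,n}=\xi,$$

with all other weights zero. Normalize the rows to obtain $P$. For $\xi>0$, the chain is irreducible, aperiodic and reversible, and $\rho$ is proportional to the row sums. Set $R[1]=R[n-1]=1$ and $R[n]=-1$, with $R=0$ elsewhere.

As $\xi\to0$, the matrix $P$ tends to a block diagonal matrix. Its first block is $I-\epsilon L$, and its second swaps the last two states. The distribution $\rho$ tends to the uniform distribution on the first block.

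For $k\le d$, let $q_k$ be the monic polynomial of degree $k$ with $q_k(P)R\perp K_k$. In the limit, $R,\dots,P^{k-1}R$ are independent on the first block. The linear equations defining $q_k$ therefore remain nonsingular, and $q_k$ converges. Its limit is the characteristic polynomial of a compression of $I-\epsilon L$, so its zeros lie in $[1-4\epsilon,1]$.

For small $\xi$, we thus have $f_k=q_k/q_k(1/\gamma)$. On the second block, $R$ is an eigenvector with eigenvalue $-1$. Consequently,

$$\lim_{\xi\to0}|b_k[n]|=\lim_{\xi\to0}|f_k(-1)|\ge\left(\frac{2-4\epsilon}{1/\gamma-1+4\epsilon}\right)^k.\tag{6}$$

Choose $\epsilon$ sufficiently small, and then $\xi$. ∎

Parr et al. (2007, Corollary 3.3) showed that $n$ BEBFs always represent $V^*$. For $\gamma>1/3$, the fixed point can need essentially all of them before it is accurate at every state. The errors along the way can also ruin policy improvement.

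**Corollary 3.3** *Let $\gamma>1/3$. For every sufficiently large $k$, there is an MDP with $k+2$ states, two actions and rewards in $[-1,1]$ with the following properties. Every iterate of value iteration from zero has an optimal greedy policy. If the optimal policy is instead evaluated by the fixed point on $k$ BEBFs, the resulting greedy policy receives reward $-1$ at every step after the first, from every starting state.*

**Proof:** Let the first action follow the chain above with $d=k$, with its reward multiplied by $(1-\gamma)/4$. Fix $\epsilon$ so that the base in (6) exceeds 1.

In the limit $\xi\to0$, the vector $b_k$ vanishes on the first block, so $\hat V_k=V^*$ there. On the second block, $\hat V_k=(1-f_k(-1))R/(1+\gamma)$. It takes values $B$ and $-B$ at states that we call $s^+$ and $s^-$, where $B\to\infty$ with $k$.

Let the second action pay $-1$ and move to $s^+$. For any $V$ with $\|V\|_\infty\le1/4$, the backed-up value of the first action lies in $[-1/4,1/4]$, while that of the second is at most $-3/4$. The first action is therefore optimal, and it is greedy throughout value iteration.

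Now take $\gamma B>2$ and $\xi$ small. The second action is greedy for $\hat V_k$ everywhere except possibly at $s^-$. The resulting policy leaves $s^-$ immediately and never enters it. ∎

### 3.2. Intermediate Norms

Interpolating between the two endpoint bounds would give the rate $r_2^{1-\delta}r_\infty^\delta$. This is wasteful, because a polynomial cannot be worst for both norms at once. The next lemma gives the correct tradeoff.

**Lemma 3.4** *In the setting of Lemma 3.1, for $2\le p\le\infty$,*

$$\|b_k\|_2^{1-\delta}M(f_k)^\delta\le\sqrt{2h}\;r_p^k.$$

**Proof:** By continuity, we may assume $\delta<1$. Write $E=\|b_k\|_2$.

We first change variables by the disk automorphism $\sigma=(\gamma-z)/(1-\gamma z)$, and let $\sigma_j$ be the image of $z_j$. Direct calculation gives

$$\frac{z-z_j}{1/\gamma-z_j}=\gamma\,\frac{\sigma_j-\sigma}{1-\gamma\sigma}.$$

On the unit circle, $|f_k(z)|$ therefore equals

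$$F(\sigma)=\gamma^k\prod_{j=1}^k\frac{|\sigma-\sigma_j|}{|\sigma-\gamma|}.$$

Since $|d\sigma/dz|\le h$ there, (5) with $f=1$ gives

$$\int E^2F^{-2}\,d\mu\le h.\tag{7}$$

Next, we construct a measure against which to average $\log F$. For $|\sigma|<1$, put

$$x=\frac{1+\sigma}{1-\sigma},\qquad\Psi(\sigma)=\sqrt{1-\delta^2+\delta^2x^2}.$$

Because $\operatorname{Re}x>0$, the radicand avoids $(-\infty,0]$. The principal root is analytic and has positive real part. Its imaginary part is zero or has the sign of $\operatorname{Im}x$, which is the sign of $\operatorname{Im}\sigma$. Hence $|\Psi-\delta x|\le|\Psi+\delta x|$.

The identity $(\Psi-\delta x)(\Psi+\delta x)=1-\delta^2$ now shows that $\Psi-\delta x$ has positive real part and modulus at most 1. Its value at zero is $1-\delta$. The Herglotz formula therefore gives

$$\Psi(\sigma)=\int\frac{\zeta+\sigma}{\zeta-\sigma}\,d\tau(\zeta),$$

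where the probability measure $\tau$ consists of mass $\delta$ at 1 and a part $w\,d\mu$ with $0\le w\le1$.

Consider the potential $W(\sigma)=\int\log|\zeta-\sigma|\,d\tau(\zeta)$ in the open disk. It is the real part of an analytic function with derivative $(1-\Psi(\sigma))/(2\sigma)$. Its derivative with respect to $\arg\sigma$ is thus $\frac12\operatorname{Im}\Psi$. On each circle about zero, $W$ is therefore smallest on the positive axis and largest on the negative axis. It is also nonincreasing on $(-1,1)$. For $|\sigma|<1$ and $|\omega|=1$, we obtain

$$W(\sigma)-W(\gamma/\omega)\le\int_{-1}^{\gamma}\frac{\Psi(u)-1}{2u}\,du=\log\frac{r_p}\gamma,$$

where the equality is (4) under the substitution $x=(1+u)/(1-u)$.

Choose $\omega$ with $F(\omega)=M(f_k)$. Integrating $\log F(\omega\zeta)$ against $\tau$ gives

$$\begin{aligned}\delta\log M(f_k)+\int w(\zeta)\log F(\omega\zeta)\,d\mu&=k\log\gamma+\sum_j\big(W(\sigma_j/\omega)-W(\gamma/\omega)\big)\\&\le k\log r_p.\end{aligned}\tag{8}$$

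Finally, apply Jensen's inequality with the density $w/(1-\delta)$. Using $w\le1$ and (7),

$$\int w(\zeta)\log\frac{E}{F(\omega\zeta)}\,d\mu\le\frac{1-\delta}2\log\frac h{1-\delta}\le\frac12\log(2h).$$

Adding this to (8) proves the lemma. ∎

The bound passes from the fixed point to every near-best approximation.

**Theorem 3.5** *For every chain, every $2\le p\le\infty$ and every $C$-near-best $V\in K_k$,*

$$\|V^*-V\|_p\le\frac{Ch\sqrt{2h(k+1)}}{1-\gamma}\;r_p(\gamma)^k.$$

**Proof:** The case $k=0$ is immediate, and if $b_k=0$ then $V=V^*$. Otherwise, let $f$ be the residual polynomial of $V$. By (2),

$$\|f(P)R\|_2\le Ch\|b_k\|_2.$$

By (5), it follows that $\int|f|^2d\mu\le(Ch\,M(f_k))^2$. The sum of the absolute values of the coefficients of $f$ bounds $\|f(P)R\|_\infty$, so Cauchy–Schwarz gives

$$\|f(P)R\|_\infty\le\sqrt{k+1}\,Ch\,M(f_k).$$

Combine these estimates using $\|\cdot\|_p\le\|\cdot\|_2^{1-\delta}\|\cdot\|_\infty^\delta$, and then apply Lemma 3.4 and (1). ∎

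### 3.3. Lower Bounds for All Near-Best Weights

Our examples are deterministic rings with a periodic reward and a bonus at one state. Informally, near-best weights must fit the periodic part very accurately, and every polynomial that does so amplifies the bonus.

Fix $t>0$ and define the arc

$$\Gamma=\{e^{i\theta}:|\theta|\le\alpha\},\qquad\alpha=2\arcsin(1/\cosh t)<\pi.$$

For $k\ge2$, put $m=k^3$, and let $n$ be the least multiple of $m$ with $n\ge e^{2kt}$. The *$(t,k)$-ring* has the integers modulo $n$ as states, transitions $s\to s+1$, and uniform $\rho$. Let $Z$ be the set of $m$th roots of unity in $\Gamma\setminus\{1\}$. The reward is

$$R[s]=\frac12\Big(\frac1m\sum_{\zeta\in Z}\zeta^s+\mathbf 1[s=0]-\frac1n\Big).$$

It is real, has mean zero, and is bounded by 1. Write $S(f)=\max_\Gamma|f|$.

**Lemma 3.6** *For fixed $t$ and all sufficiently large $k$, every real polynomial $f$ of degree at most $k$ satisfies, on the $(t,k)$-ring,*

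$$\frac{S(f)}{4m}\le\|f(P)R\|_2\le S(f)+e^{-kt}M(f),\qquad\|f(P)R\|_\infty\ge\frac{M(f)}{2(k+1)}-S(f).$$

**Proof:** For each $n$th root of unity $\zeta$, the function $s\mapsto\zeta^s$ is an eigenvector of $P$ with eigenvalue $\zeta$. These eigenvectors are orthonormal.

Applying $f(P)$ to $m^{-1}\sum_{Z}\zeta^s$ gives a function bounded by $S(f)$. Applying it to $\mathbf 1[s=0]$ places the coefficients of $f$ on $k+1$ distinct states. The resulting vector has $L_2$ norm at most $n^{-1/2}M(f)$, and it has an entry of modulus at least $M(f)/(k+1)$. The term $-1/n$ subtracts the mean of this vector, which is $f(1)/n$ and has modulus at most $S(f)$. These observations give the upper bound and the maximum norm bound.

The coefficient of $\zeta^s$ in $R$ is at least $1/(2m)$ for each $\zeta\in Z$, so

$$\|f(P)R\|_2\ge\frac{\max_Z|f|}{2m}.$$

Now $|f(e^{i\theta})|^2$ is a polynomial of degree at most $k$ in $\cos\theta$. By Markov's inequality for polynomials, its derivative on $[\cos\alpha,1]$ is bounded by $2k^2S(f)^2/(1-\cos\alpha)$. For large $k$, every point of this interval is within $2\pi/k^3$ of the real part of a point of $Z$. Thus $\max_Z|f|\ge S(f)/2$ for large $k$. ∎

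**Lemma 3.7** *Fix $\gamma$ and $t>0$. There are residual polynomials $u_k$ of order $k$ with*

$$S(u_k)=O(e^{-kG(t)}),\qquad M(u_k)=O(e^{k(t-G(t))}).\tag{9}$$

*Conversely, let $k\to\infty$ along any sequence. Suppose that residual polynomials $f$ of order $k$ satisfy $\|f(P)R\|_2\le e^{-kG(t)+o(k)}$ on the $(t,k)$-rings. Then, for every $2\le p\le\infty$,*

$$\|f(P)R\|_p\ge e^{k(\delta t-G(t))-o(k)}.$$

**Proof:** Let

$$y(z)=1+\tfrac12(z+z^{-1}-2)\cosh^2t.$$

Then $y(z)\in[-1,1]$ exactly when $z\in\Gamma$. On the unit circle, $|y|$ is largest at $-1$, where $y=-\cosh2t$. Also,

$$y(1/\gamma)=\cosh\big(2\operatorname{arsinh}(\beta\cosh t)\big).$$

Let $\ell=\lfloor k/2\rfloor$, and let $Q_\ell$ be the Chebyshev polynomial of the first kind of degree $\ell$. The polynomial $z^\ell Q_\ell(y(z))$ has degree at most $k$. It is bounded by 1 on $\Gamma$ and by $e^{kt}$ on the circle, and its value at $1/\gamma$ is at least $\frac12e^{2\ell G(t)}$. Dividing by that value gives $u_k$.

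For the converse, define

$$g(z)=\tfrac12\log|z|+\tfrac12\log\Big|y(z)+\sqrt{y(z)^2-1}\Big|,$$

choosing the root that makes the last modulus at least 1. The singularity at zero is removable. The function $g$ is continuous, harmonic off $\Gamma$, zero on $\Gamma$, and equal to $\log|z|+O(1)$ at infinity. Furthermore, $g(1/\gamma)=G(t)$ and $g(-1)=t$.

The function

$$v=kg-\log\big(|f|/S(f)\big)$$

is superharmonic on the complement of $\Gamma$ in the Riemann sphere, because $\deg f\le k$. By the minimum principle, $v\ge0$. Since $v(1/\gamma)=kG(t)+\log S(f)$, we get $S(f)\ge e^{-kG(t)}$. The hypothesis and Lemma 3.6 give $v(1/\gamma)=o(k)$.

Let $D$ be a closed disk about $-1$, disjoint from $\Gamma$, with radius $\eta<1$. Let $\kappa>0$ be the harmonic measure of $\partial D$ at $1/\gamma$ in the complement of $\Gamma\cup D$. It does not depend on $k$. The minimum principle gives

$$v(1/\gamma)\ge\kappa\min_{\partial D}v.$$

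Hence some $z\in\partial D$ has $v(z)=o(k)$. Since $|f(z)|\le(1+\eta)^kM(f)$,

$$\liminf\frac{\log M(f)}k\ge\min_{\partial D}g-G(t)-\log(1+\eta).$$

Letting $\eta\to0$ shows that $M(f)\ge e^{k(t-G(t))-o(k)}$. This is exponentially larger than $S(f)$, so Lemma 3.6 gives the same lower bound for $\|f(P)R\|_\infty$. Finally, use $\|\cdot\|_p\ge n^{-1/p}\|\cdot\|_\infty$ and $n=e^{2kt+o(k)}$. ∎

By (9) and Lemma 3.6, $\|u_k(P)R\|_2=O(e^{-kG(t)})$. Applying (2), Lemma 3.7 and (1) gives the following.

**Corollary 3.8** *Fix $\gamma$, $t>0$ and $C$. On the $(t,k)$-rings, every sequence of $C$-near-best $V_k\in K_k$ satisfies*

$$\|V^*-V_k\|_p\ge e^{k(\delta t-G(t))-o(k)}\qquad(2\le p\le\infty).$$

Optimizing over $t$ matches Theorem 3.5. Our main result shows that a single chain suffices for all iterations, norms and discounts.

**Theorem 3.9** *There is one countable chain, with one reward bounded by 1, such that for every $0<\gamma<1$, every $2\le p\le\infty$, every $C$, and every sequence of $C$-near-best $V_k\in K_k$,*

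$$\limsup_{k\to\infty}\|V^*-V_k\|_p^{1/k}=r_p(\gamma).$$

*If the chain is restarted from $\rho$ with probability $\eta\in(0,1)$ at each step, it becomes irreducible and aperiodic, and the same statement holds with $r_p((1-\eta)\gamma)$ on the right.*

**Proof:** Theorem 3.5 gives the upper bound. For the lower bound, let $t_1,t_2,\dots$ list the positive rationals, each infinitely often. We use a disjoint union of $(t_j,k_j)$-rings.

Write $n_j$ for the size of ring $j$, and put $d_j=\sum_{i<j}n_i$. Starting from $a_1=1$, choose inductively

$$k_j\ge j\big(2+d_j+\log(1/a_j)\big),\qquad a_{j+1}=a_je^{-k_j^2}.$$

Give ring $j$ total probability proportional to $a_j$, spread uniformly. Since $1\le\sum_ia_i\le2$, ring $j$ has probability $e^{-o(k_j)}$. All later rings together have probability at most $2e^{-k_j^2}$.

Fix $\gamma$ and a rational $t>0$. Let $j\to\infty$ with $t_j=t$, and write $k=k_j$. Consider the residual polynomial

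$$f(z)=u_{k-d_j}(z)\prod_{i<j}\frac{z^{n_i}-1}{\gamma^{-n_i}-1},$$

which has order $k$. Since $d_j=o(k)$, the product is at most $h^{d_j}=e^{o(k)}$ in modulus on the unit circle. Thus $f$ satisfies (9) up to factors $e^{o(k)}$. We bound $f(P)R$ on three parts of the chain:

- On each earlier ring $i$, it vanishes because $P^{n_i}=I$ there.
- On ring $j$, its $L_2$ norm is at most $e^{-kG(t)+o(k)}$ by Lemma 3.6.
- On later rings, it is bounded by $(k+1)M(f)=e^{O(k)}$, so their contribution is negligible.

Hence $\|f(P)R\|_2\le e^{-kG(t)+o(k)}$ on the whole chain. By (2), the Bellman error of $V_k$ satisfies the same bound. Restricting to ring $j$ and renormalizing $\rho$ costs only a factor $e^{o(k)}$, so Lemma 3.7 applies to the residual polynomial of $V_k$. Returning to the whole chain and using (1),

$$\|V^*-V_k\|_p\ge e^{k(\delta t-G(t))-o(k)}.$$

Taking the supremum over rational $t$ proves the first claim.

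The restarted matrix $(1-\eta)P+\eta\mathbf 1\rho^{\mathsf T}$ has stationary distribution $\rho$ and acts as $(1-\eta)P$ on functions of mean zero. The reward has mean zero. Thus $V^*$, $K_k$ and the near-best approximations are those of the original chain with discount $(1-\eta)\gamma$. ∎

In particular, if $\gamma>1/3$ and $p>p^*$, the $L_p$ errors of exact BEBFs can be unbounded on a fixed irreducible, aperiodic chain. Starting with the constant basis function, as in the exact experiment of Parr et al. (2007), does not help. All Bellman errors in these examples have mean zero, so the same fixed points appear one iteration later.

### 3.4. Chains Without Rare States

Theorem 3.2 uses states of very small probability. The rings show that large errors persist even when $\rho$ is uniform, and the critical exponent determines their size.

**Theorem 3.10** *Fix $\gamma>1/3$, a constant $C$, and any rule that selects $C$-near-best $V_k\in K_k$. Consider all chains with $\min_s\rho[s]\ge1/N$. As $N\to\infty$:*

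1. *The supremum of $\|V^*-V_k\|_\infty$ over these chains and all $k$ is $N^{1/p^*+o(1)}$.*
2. *For fixed $\epsilon>0$, the least $K$ that guarantees $\|V^*-V_k\|_\infty\le\epsilon$ on all these chains for all $k\ge K$ is*

$$K=(1+o(1))\frac{\log N}{\log\frac{3-\gamma}{3\gamma-1}}.$$

*Both lower bounds hold on rings with uniform $\rho$ and at most $N$ states.*

**Proof:** Since $\|\cdot\|_\infty\le N^{1/p}\|\cdot\|_p$, Theorem 3.5 gives

$$\|V^*-V_k\|_\infty=O\big(N^{1/p}\sqrt{k+1}\;r_p^k\big).\tag{10}$$

For fixed $t$, the largest $k$ for which the $(t,k)$-ring has at most $N$ states is $k=(\log N)/(2t)+O(1)$. By Corollary 3.8, its error at that iteration is at least

$$e^{k(t-G(t))-o(k)}.\tag{11}$$

For the first claim, take $p<p^*$ in (10) and let $p\uparrow p^*$ to obtain the upper bound. For the lower bound, put $\delta^*=1-2/p^*$ and take $t=t_{\delta^*}$. Then $G(t)=\delta^*t$, so (11) is $N^{1/p^*-o(1)}$.

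For the second claim, note that $t-G(t)$ increases strictly from $\log\gamma<0$ to $\log r_\infty>0$. Its unique zero $\bar t$ satisfies

$$(1-\gamma)\cosh\bar t=\gamma e^{\bar t}-e^{-\bar t},\qquad\text{so}\qquad e^{2\bar t}=\frac{3-\gamma}{3\gamma-1}.$$

For every $t>\bar t$, (11) tends to infinity. Letting $t\downarrow\bar t$ proves the lower bound on $K$.

For the upper bound, choose $p$ with $\delta=G'(\bar t)$. Then $r_p=e^{-2\bar t/p}$. For each $\eta>0$, (10) tends to zero uniformly over $k\ge(1+\eta)(\log N)/(2\bar t)$. ∎

### 3.5. Comparison with Value Iteration

The space $K_k$ contains the value iterate $\sum_{j<k}(\gamma P)^jR$, whose error is at most $\gamma^k/(1-\gamma)$ in every norm considered here. The basis therefore always contains a good uniform approximation. In our examples, any rule that is near-best in $L_2$ must reject it.

This differs from the familiar divergence of fitted value iteration (Boyan & Moore, 1995), where fitting errors compound across iterations. Here, the features are exact, the weighting is on-policy, and the $L_2$ error tends to zero geometrically while the error in stronger norms becomes large.

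### 3.6. Comparison with Polynomial Extremal Problems

Our tools come from classical approximation theory. Lemma 3.7 uses Chebyshev polynomials on an arc and the argument behind the Bernstein–Walsh inequality (see Ransford, 1995). The measure $\tau$ in Lemma 3.4 is motivated by the extremal problem for polynomials with a prescribed zero (Lachance et al., 1979) and its interpretation through equilibrium in an external field (Saff & Totik, 1997). Our contribution is the sharp $L_p$ rate for BEBFs, together with Markov chains that force this rate for all near-best weights. We know of no earlier determination of it.

## 4. Numerical Values

The table gives rounded evaluations of (3) and of the constant in Theorem 3.10.

| $\gamma=r_2$ | $r_4$ | $r_\infty$ | $p^*$ | $\lim K/\log N$ |
|---|---|---|---|---|
| 0.5 | 0.71 | 2 | 7.1 | 0.62 |
| 0.9 | 2.56 | 18 | 2.27 | 4.73 |
| 0.99 | 8.71 | 198 | 2.02 | 49.7 |

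The range of safe exponents closes as $\gamma\to1$. By (3), $1-2/p^*=\min_{t>0}G(t)/t$. The convex functions $G(t)/(1-\gamma)$ converge locally uniformly to $(1+\cosh t)/2$. Each ratio $G(t)/t$ decreases and then increases, and the limiting ratio tends to infinity at both ends, so the minima converge. Therefore

$$p^*=2+(c+o(1))(1-\gamma),\qquad c=\min_{t>0}\frac{1+\cosh t}{t}\approx2.233.$$

## 5. Future Work

Our rates are exact on the exponential scale. We have not determined whether the worst-case error is bounded at $p=p^*$, where Theorem 3.5 permits polynomial growth. For reversible chains, Theorem 3.2 settles the maximum norm rate of the fixed point, but we have not determined the rates for finite $p$. It would also be useful to know how much $L_2$ accuracy a regularized method must give up to keep its maximum norm error bounded.

## 6. Conclusion

We have determined the worst-case exponential rate, in every stationary-weighted $L_p$ norm with $p\ge2$, of exact BEBFs started from a bounded reward. A geometric maximum norm guarantee independent of the chain holds exactly when $\gamma<1/3$. For $\gamma>1/3$, such a guarantee holds in $L_p$ exactly when $p<p^*$. No choice of weights that remains within a constant factor of the best $L_2$ error can extend this range.
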